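# The Price of Adaptive Initial States in Gap-Dependent Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much gap-dependent regret is unavoidable in linear MDPs with few actions when initial states are chosen adaptively. Let $d$ be the feature dimension, $H$ the horizon, $K$ the number of episodes and $\Delta$ the minimum gap. Zhang, Zheng and Xue (2026) showed that ellipsoidal optimism pays order $d^2/\Delta$, while their lower bound for arbitrary algorithms is linear in $d$. We prove that no algorithm avoids the quadratic dependence. With two actions, every algorithm incurs regret $\Omega(d^2H^2/\Delta)$, even if the initial states follow a deterministic rule that the learner knows and that uses only past observations. For $2\le A\le d$ actions and general adaptive adversaries, we prove the lower bound
$$\Omega\Big(\min\Big\{HA^{1/4}\sqrt{dK},\ \big(Ad^2H^4K/\Delta\big)^{1/3},\ d^2H^2/\Delta\Big\}\Big).$$
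For $H=2$, the case of linear contextual bandits, one algorithm matches all three terms up to logarithmic factors without knowing $\Delta$. The square-root and logarithmic regimes are therefore separated by a polynomially long phase in which the minimax regret grows as $K^{1/3}$. The algorithm rests on an online regression method whose standardized errors have a bounded fourth moment under arbitrary adaptive covariates.

## 1 Introduction

In reinforcement learning (RL), an agent learns to act by interacting repeatedly with an environment it does not know. A standard model for large state spaces is the linear Markov decision process (MDP), whose transitions are linear in $d$ known features (Jin et al., 2020). For large $K$, LSVI-UCB++ attains the optimal worst-case regret $\tilde O(d\sqrt{H^3K})$ (He et al., 2023). The same rate holds for linear mixture MDPs (Zhou et al., 2021). These guarantees allow an adversary to choose each initial state after seeing the past.

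When every suboptimal action loses at least $\Delta$, regret becomes polylogarithmic in $K$ (He et al., 2021). Zhang, Zheng and Xue (2026) proved the bound $\tilde O(d^2H^3/\Delta+d^6H^5)$ for LSVI-UCB++. They also showed that its leading term is tight for algorithms based on persistent ellipsoidal optimism. For arbitrary algorithms they obtained $\Omega(dH^3\log K/\Delta)$, and they left the remaining factor of $d$ open.

Both of their lower bounds use only two actions, and in that setting the extra factor looks like an artifact of optimism. Two-armed linear contextual bandits admit worst-case regret $\tilde O(\sqrt{dK})$, even with adaptive contexts (Foster and Rakhlin, 2020). A worst-case rate $\sqrt{CK}$ usually comes with a gap-dependent rate $C/\Delta$, which here would be $d/\Delta$. This raises the following question:

> *With few actions, can any algorithm avoid the $d^2/\Delta$ cost of ellipsoidal optimism, and what is the best gap-dependent regret for each episode budget?*

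We answer the first part negatively for every $H\ge2$, and we settle the second part for $H=2$.

**Our contributions.**

(i) **A quadratic lower bound with two actions.** Every algorithm incurs regret $\Omega(d^2H^2/\Delta)$ after polynomially many episodes (Theorem 3.3). The rule that chooses the initial states is deterministic, is known to the learner, and has no access to the unknown MDP. For two-action linear mixture MDPs and general adversaries, we obtain $\Omega(d^2H^3/\Delta)$ (Corollary 3.6).

(ii) **The minimax rate and a cube-root phase.** Define
$$\mathsf R:=\min\Big\{HA^{1/4}\sqrt{dK},\ \big(Ad^2H^4K/\Delta\big)^{1/3},\ d^2H^2/\Delta\Big\}.\tag{1}$$
The minimax regret is $\Omega(\mathsf R)$ for all $H\ge2$ and $2\le A\le d$ (Theorem 3.4). For $H=2$ it is $\tilde\Theta(\mathsf R)$ (Corollary 3.5).

(iii) **One algorithm for all three phases.** Our algorithm does not use $\Delta$. It controls the sum of the $4/3$ powers of the gaps it incurs (Theorem 3.2). This one inequality gives the cube-root rate and recovers the worst-case rate of Jin (2026).

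| Result | Scope | Actions | Expected regret |
|---|---|---|---|
| Zhang et al. (2026) | LSVI-UCB++ | any | $\tilde O(d^2H^3/\Delta+d^6H^5)$ |
| Zhang et al. (2026) | ellipsoidal optimism | 2 | $\Omega(d^2H^3/\Delta)$ |
| Zhang et al. (2026) | all algorithms | 2 | $\Omega(dH^3\log K/\Delta)$ |
| Jin (2026) | minimax, bandits, no gap | $A\le d$ | $\tilde\Theta(A^{1/4}\sqrt{dK})$ |
| Theorem 3.3 | all algorithms | 2 | $\Omega(d^2H^2/\Delta)$ |
| Corollary 3.5 | minimax, $H=2$ | $A\le d$ | $\tilde\Theta(\mathsf R)$ |
| Corollary 3.6 | all algorithms, linear mixture MDPs | 2 | $\Omega(d^2H^3/\Delta)$ |

*Table 1: Regret bounds under adaptive initial states. The two lower bounds of Zhang et al. (2026) already hold with a fixed initial state.*

(iv) **Technical novelty.**

**Upper bound.** Least squares controls the second moment of prediction errors measured in units of the elliptical width. We construct a forecaster that controls the fourth moment with the same linear dependence on $d$ (Lemma 3.1).

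**Lower bounds.** Zhang et al. (2026) charge an optimistic algorithm for being calibrated at unreachable probe states. We let the adversary visit such states. A probe drawn from the posterior initially looks exactly like a probe aligned with the true parameter. If it is repeated for long enough, every algorithm must test it, so no calibration assumption is needed.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The projection of $x$ onto an interval $I$ is $[x]_I$. The symbols $c,C$ denote positive universal constants whose values may change. We assume $K\ge2$ and put $\iota=\log(1+K)$.

**Linear MDPs.** We use the model of Zhang et al. (2026). An episode has $H$ steps, there are $A$ actions, and the rewards $r_h(s,a)\in[0,1]$ are deterministic and known. The transitions satisfy
$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle.$$
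The feature map $\phi$ is known, with $\|\phi(s,a)\|_2\le1$. The vector of signed measures $\theta_h$ is unknown, with $\|\theta_h(S)\|_2\le\sqrt d$ for every measurable $S$.

**Suboptimality gap and regret.** Let $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The minimum gap $\Delta_{\min}$ is the infimum of its positive values over all states, actions and steps, whether visited or not. The regret is $\operatorname{Regret}(K)=\sum_k(V_1^\star-V_1^{\pi^k})(s_1^k)$. By the performance-difference identity,
$$\mathbb E[\operatorname{Regret}(K)]=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\Delta_h(s_h^k,a_h^k).\tag{2}$$

**Adaptive initial states.** An *adversary* is a possibly randomized rule that chooses $s_1^k$ from the earlier episodes. Define
$$\mathfrak R(d,H,A,\Delta,K):=\inf_{\text{algorithms}}\ \sup_{\text{MDP, adversary}}\mathbb E[\operatorname{Regret}(K)],$$
where the supremum is over linear MDPs with $\Delta_{\min}\ge\Delta$. The adversary here may be tailored to the MDP. A *public rule* is much weaker: it is deterministic, it is the same for all MDPs in a family, and the learner knows it.

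## 3 Theoretical Guarantees

### 3.1 Algorithm Description

The algorithm applies when $Q_h^\star$ is known for $h\ge2$. This is automatic for $H=2$, and it holds in our hard linear MDPs for every $H$. The learner acts optimally after step 1 and observes $y_k=V_2^\star(s_2^k)/H\in[0,1]$. With $x_k=\phi(s_1^k,a_1^k)$, the conditional mean of $y_k$ is $x_k^\top w^\star$, where
$$w^\star=\int_0^1\theta_1(\{V_2^\star/H>t\})\,dt,\qquad\|w^\star\|_2\le\sqrt d.$$
Define
$$\Sigma_k=I+\sum_{i<k}x_ix_i^\top,\qquad\hat w_k=\Sigma_k^{-1}\sum_{i<k}x_iy_i,\qquad\omega_k(x)^2=\|x\|^2_{\Sigma_k^{-1}}+\frac1K.$$

**Lemma 3.1 (Fourth-moment regression).** *Let $\|w^\star\|_2\le\sqrt d$. In round $k$, a nonzero vector $x_k$ with $\|x_k\|_2\le1$ is chosen, possibly depending on the past and on $w^\star$. Then $y_k\in[0,1]$ is drawn with conditional mean $x_k^\top w^\star$. There are prediction functions $f_k$, determined by $(x_i,y_i)_{i<k}$, such that*
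$$\mathbb E\sum_{k=1}^K\frac{\big(f_k(x_k)-x_k^\top w^\star\big)^4}{\omega_k(x_k)^2}\le Cd\iota^3.$$

The forecaster is constructed in Appendix C.1.

**Algorithm 1.** Set $\kappa=(AK/d)^{1/3}$ and $\beta=2\sqrt{d\iota}$. In episode $k$:

1. For each action put $\phi_a=\phi(s_1^k,a)$, $r(a)=r_1(s_1^k,a)/H$ and $\omega(a)=\omega_k(\phi_a)$.
2. Form the interval $[\check Q(a),\hat Q(a)]$ with center $r(a)+\phi_a^\top\hat w_k$ and radius $\beta\omega(a)$.
3. Compute
$$F(a)=[r(a)+f_k(\phi_a)]_{[\check Q(a),\hat Q(a)]},\quad b(a)=(\kappa\,\omega(a)^2)^{3/4},\quad U(a)=\min\{F(a)+b(a),\hat Q(a)\}.$$
4. Let $\hat a$ maximize $U$, and put $g(a)=U(\hat a)-U(a)$.
5. For $a\ne\hat a$ set, with the convention $0^{-4/3}=\infty$,
$$p(a)=\mathbb I[\hat Q(a)\ge U(\hat a)]\,\min\{A^{-1},\ \kappa^{-2}g(a)^{-4/3}\}.$$
Give the remaining probability, which is at least $1/A$, to $\hat a$.
6. Draw $a_1^k\sim p$, act optimally afterwards, and pass $(x_k,y_k)$ to the forecaster.

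### 3.2 Gap-Dependent Regret Upper Bound

**Theorem 3.2.** *Suppose that $Q_h^\star$ is known for $h\ge2$. Against every adversary, Algorithm 1 satisfies*
$$\mathbb E\sum_{k=1}^K\Delta_1(s_1^k,a_1^k)^{4/3}\le C(Ad^2H^4K)^{1/3}\iota^3.\tag{3}$$
*If moreover $\Delta_{\min}\ge\Delta$ for some $\Delta\in(0,H]$, then $\mathbb E[\operatorname{Regret}(K)]\le C\,\mathsf R\,\iota^4$.*

The proof is in Appendix C. The guarantee is statistical, and we do not claim an efficient implementation of the forecaster.

### 3.3 A Lower Bound for a Public Rule

**Theorem 3.3.** *Let $d\ge C$, $H\ge2$, $0<\Delta\le cH$ and*
$$K\ge Cd^5\big(d+\log(H/\Delta)\big)H^2/\Delta^2.$$
*There is a family of two-action, $d$-dimensional linear MDPs with $\Delta_{\min}=\Delta$, together with a public rule, such that every algorithm satisfies*
$$\mathbb E[\operatorname{Regret}(K)]\ge c\,\frac{d^2H^2}{\Delta}$$
*on some member of the family.*

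The proof is in Appendix E. By taking $\Delta$ polynomially small, we see that no algorithm has a guarantee of the form $\tilde O(d^{2-\eta}\operatorname{poly}(H,A)/\Delta+\operatorname{poly}(d,H,A))$ with $\eta>0$. The exponent of $d$ in the bound for LSVI-UCB++ is therefore optimal among all algorithms, already with two actions.

### 3.4 A General Lower Bound Across Episode Budgets

**Theorem 3.4.** *For $d\ge C$, $H\ge2$, $2\le A\le d$, $0<\Delta\le cH$ and $K\ge Cd\sqrt A$,*
$$\mathfrak R(d,H,A,\Delta,K)\ge c\,\mathsf R.$$

The proof is in Appendix F. Combining it with Theorem 3.2 gives the minimax rate.

**Corollary 3.5.** *Under the conditions of Theorem 3.4 with $H=2$, up to a factor $O(\iota^4)$,*
$$\mathfrak R(d,2,A,\Delta,K)\asymp\begin{cases}A^{1/4}\sqrt{dK},&K\le d\sqrt A/\Delta^2,\\[2pt](Ad^2K/\Delta)^{1/3},&d\sqrt A/\Delta^2\le K\le d^4/(A\Delta^2),\\[2pt]d^2/\Delta,&K\ge d^4/(A\Delta^2).\end{cases}$$

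For example, take $A=2$ and $K=d^3/\Delta^2$. The optimal worst-case bound and the usual gap-dependent bound both give $d^2/\Delta$, while the minimax regret is $\tilde\Theta(d^{5/3}/\Delta)$.

In a *linear mixture MDP*, $\mathbb P_h(s'\mid s,a)=\langle\psi(s'\mid s,a),\vartheta_h\rangle$ for a known $\psi$. We normalize so that $\|\vartheta_h\|_2\le2$ and $\|\sum_{s'}\psi(s'\mid s,a)V(s')\|_2\le1$ for all $V$ with values in $[0,1]$. In this model the initial state can carry the adversary's choice to any later step, which gains a factor of $H$.

**Corollary 3.6.** *Let $d\ge C$, $H\ge2$, $0<\Delta\le cH$ and $K\ge Cd^4H^3/\Delta^2$. For every algorithm there are a two-action linear mixture MDP with $\Delta_{\min}\ge\Delta$ and an adversary such that $\mathbb E[\operatorname{Regret}(K)]\ge c\,d^2H^3/\Delta$.*

## 4 Proof Sketch of the Main Theorems

We take $H=A=2$ and suppress constants and logarithms.

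**Lower bounds.** Hide a codeword $v\in\{\pm1\}^m$. Each initial state offers a safe action and a probe $x$. The probe is better than the safe action by $\Delta$ if $x=v$, and worse by at least $\Delta$ otherwise. Testing one probe takes $1/\Delta^2$ samples, whereas finding $v$ takes $m^2/\Delta^2$ (Lemma D.1).

The adversary draws a probe from the current posterior and repeats it for $m^2/\Delta^2$ episodes. It does this $m^2$ times. Replacing one draw by $v$ does not change what the learner has seen when that phase starts. Testing every probe costs $m^2/\Delta$, and so does ignoring the correct one.

With $d/m$ independent copies, the regret is $dm/\Delta$ within $K=dm^3/\Delta^2$ episodes. Eliminating $m$ gives $(d^2K/\Delta)^{1/3}$, until $m$ reaches $d$.

A public rule cannot insert $v$. Instead we construct a prior under which some codeword remains plausible whatever the data are (Lemma E.1). The rule presents the posterior mode for this prior.

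**Upper bound.** Correcting a prediction error of $\gamma$ elliptical widths lowers the least-squares potential by $\gamma^2$. Hence only about $d/\gamma^2$ such corrections are ever needed. Aggregating over all correction sequences shows that errors of this size contribute about $d/\gamma^2$ to the total squared error. Summing over dyadic $\gamma$ gives Lemma 3.1. The exponents in Algorithm 1 convert that lemma into (3), one episode at a time.

## 5 Conclusion

Under adaptive initial states, gap-dependent regret is quadratic in $d$ for every algorithm, even with two actions. For $H=2$ we have determined the minimax rate in $d$, $A\le d$, $K$ and $\Delta$ up to logarithmic factors.

We have not determined the joint dependence on $d$ and $H$. For two-action linear MDPs and large $K$, our results and those of Zhang et al. (2026) place the leading term between $(d^2H^2+dH^3)/\Delta$ and $d^2H^3/\Delta$. It is also open whether the cube-root rate is attainable when later steps must be learned, or in polynomial time.

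## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.
- J. He, D. Zhou, Q. Gu. Logarithmic regret for reinforcement learning with linear function approximation. ICML, 2021.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
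- D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Transactions on Information Theory, 2018.
- *Linear contextual bandits with quasi-optimism.* arXiv:2612.09742, 2026.
- A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- H. Zhang, Z. Zheng, L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.
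- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

---

Appendix A discusses earlier work, and Appendix B lists standard tools. Appendix C proves the upper bound. Appendix D builds the instances used for the lower bounds in Appendices E and F.

## A Related Work

**Few actions and adaptive contexts.** For contexts fixed in advance, SupLinUCB has regret $\tilde O(\sqrt{dK})$ with only logarithmic dependence on $A$ (Chu et al., 2011). For adaptive contexts, inverse-gap weighting gives $\tilde O(\sqrt{AdK})$ (Abe and Long, 1999; Foster and Rakhlin, 2020). Step 5 of Algorithm 1 is a variant of that scheme with a different exponent. Jin (2026) determined the adaptive worst-case rate, which is the first term of (1). Lattimore (2023) showed that adaptive covariates can force an extra factor of $d$ in the squared estimation error along a single direction.

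**Gap-dependent bounds.** The rate $\tilde O(d^2/\Delta)$ for linear bandits is classical (Abbasi-Yadkori et al., 2011). Matching gap-dependent bounds are known when the number of actions is unrestricted (arXiv:2612.09742). Foster et al. (2021) give lower bounds for adversarial contexts in terms of the eluder dimension, which is nearly linear in $d$ for linear classes.

**Sources of the techniques.** The use of probe states is taken from Zhang et al. (2026). A safe, uninformative action competing with a risky one is the apple-tasting structure of Helmbold et al. (2000). Experts indexed by short lists of corrections go back to Ben-David et al. (2009), and Jin (2026) uses such experts for adaptive linear bandits. We combine them across scales by defensive forecasting (Vovk et al., 2005). Lemma E.1 is related to the Poisson functional representation (Li and El Gamal, 2018). The free samples in Appendix F follow the pinning argument of Montanari (2008).

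## B Auxiliary Lemmas

**Lemma B.1** (Abbasi-Yadkori et al., 2011, Lemma 11 and Theorem 2). *In the setting of Lemma 3.1, $\sum_k\|x_k\|^2_{\Sigma_k^{-1}}\le2d\iota$, and hence $\sum_k\omega_k(x_k)^2\le3d\iota$. With probability at least $1-1/K$, for all $k$,*
$$\|\hat w_k-w^\star\|_{\Sigma_k}\le\sqrt d+\tfrac12\sqrt{\log\det\Sigma_k+2\log K}\le\beta.$$

**Lemma B.2** (Pinsker's inequality and the chi-squared bound). *Let $\operatorname{kl}(\mu,\mu')$ be the relative entropy between random signs with means $\mu,\mu'\in[-1/2,1/2]$. Then*
$$\tfrac12(\mu-\mu')^2\le\operatorname{kl}(\mu,\mu')\le\tfrac43(\mu-\mu')^2.$$

**Lemma B.3** (Gilbert–Varshamov). *Let $\rho\in(0,1/2)$, and let $\mathrm h$ be the binary entropy in nats. There is $\mathcal C\subseteq\{\pm1\}^m$ with $|\mathcal C|\ge2^me^{-\mathrm h(\rho)m}$ and $\langle x,x'\rangle\le(1-2\rho)m$ for distinct $x,x'\in\mathcal C$.*

**Lemma B.4** (Donsker–Varadhan; Fano). *For bounded $f$, $\mathbb E_Pf\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^f$. If $v$ is uniform on $\mathcal C$, then a list of at most $L<|\mathcal C|$ elements computed from $Y$ contains $v$ with probability at most $(I(v;Y)+\log2)/\log(|\mathcal C|/L)$.*

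## C Proof of Theorem 3.2

### C.1 Proof of Lemma 3.1

Write $\mu_k=x_k^\top w^\star$ and $\omega_k=\omega_k(x_k)$. Let $\Gamma$ be the set of powers of two in $[1,\sqrt K]$, so that $|\Gamma|\le2\iota$.

**Experts.** For each $\gamma\in\Gamma$ and $z\in\mathbb Z^K$ there is an expert that starts from $w_1=0$. In round $k$ it predicts
$$f_k^{\gamma,z}(x)=[x^\top w_k+z_k\gamma\,\omega_k(x)]_{[0,1]},$$
and it updates by
$$w_k'=w_k+z_k\gamma\omega_k\frac{\Sigma_k^{-1}x_k}{\|x_k\|^2_{\Sigma_k^{-1}}},\qquad w_{k+1}=w_k'+\Sigma_{k+1}^{-1}x_k(y_k-x_k^\top w_k').$$
Its initial weight is
$$W_1^{\gamma,z}=\prod_{k=1}^K\frac{1-K^{-2}}{1+K^{-2}}\,K^{-2|z_k|}.$$
Put $W_k^\gamma=\sum_zW_k^{\gamma,z}$, so that $W_1^\gamma=1$.

**Aggregation.** Against a proposed forecast $t\in[0,1]$, the expert stakes
$$S_k^{\gamma,z}(x,t)=\operatorname{sign}\big(f_k^{\gamma,z}(x)-t\big)\,\big(|f_k^{\gamma,z}(x)-t|-\gamma\omega_k(x)\big)_+.$$
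Let $f_k(x)$ be the smallest root $t\in[0,1]$ of
$$\sum_{\gamma\in\Gamma}\gamma^2\sum_z\frac{W_k^{\gamma,z}}{W_k^\gamma}\,S_k^{\gamma,z}(x,t)=0.\tag{4}$$
A root exists because the left side is continuous, nonnegative at $0$ and nonpositive at $1$. With $t_k=f_k(x_k)$, update
$$W_{k+1}^{\gamma,z}=W_k^{\gamma,z}\Big(1+\tfrac12S_k^{\gamma,z}(x_k,t_k)(y_k-t_k)\Big).$$
By (4) and $\log(1+x)\le x$, the sum $\sum_\gamma\gamma^2\log W_k^\gamma$ never increases. On every sample path, and for any choice of sequences $z(\gamma)$, we therefore have
$$\sum_\gamma\gamma^2\log W_{K+1}^{\gamma,z(\gamma)}\le0.\tag{5}$$

**An accurate expert at each scale.** Fix $\gamma$. Define $z=z(\gamma)$ recursively by rounding $(\mu_k-x_k^\top w_k)/(\gamma\omega_k)$ toward zero. Then $z_k$ is determined before $y_k$ is drawn, and
$$|f_k^{\gamma,z}(x_k)-\mu_k|\le\gamma\omega_k.\tag{6}$$
Let $\Phi_k=\|w_k-w^\star\|^2_{\Sigma_k}$ and $\lambda=z_k\gamma\omega_k$. Since $\lambda(\mu_k-x_k^\top w_k)\ge\lambda^2$,
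$$\|w_k'-w^\star\|_{\Sigma_k}^2=\Phi_k-\frac{2\lambda(\mu_k-x_k^\top w_k)-\lambda^2}{\|x_k\|^2_{\Sigma_k^{-1}}}\le\Phi_k-\gamma^2z_k^2.$$
The update also gives
$$\Sigma_{k+1}(w_{k+1}-w^\star)=\Sigma_k(w_k'-w^\star)+x_k(y_k-\mu_k).$$
Take squared $\Sigma_{k+1}^{-1}$-norms and average over $y_k$. The cross term vanishes and $\Sigma_{k+1}^{-1}\preceq\Sigma_k^{-1}$, so the conditional mean of $\Phi_{k+1}$ is at most $\Phi_k-\gamma^2z_k^2+\omega_k^2$. Because $\Phi_1\le d$, Lemma B.1 yields $\gamma^2\mathbb E\sum_kz_k^2\le4d\iota$. Using $|z_k|\le z_k^2$ and $\gamma^2\le K$,
$$\gamma^2\,\mathbb E\log\frac1{W_1^{\gamma,z(\gamma)}}\le2\iota\cdot4d\iota+\frac{3\gamma^2}{K}\le11d\iota^2.\tag{7}$$

**Growth of its weight.** Let $S$ be this expert's stake in round $k$, and let $e_k=|t_k-\mu_k|$. By (6),
$$S(\mu_k-t_k)\ge S^2,\qquad|S|\ge(e_k-2\gamma\omega_k)_+.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, its log-weight grows in conditional expectation by at least $S^2/4$. Combining this with (5) and (7),
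$$\mathbb E\sum_k\sum_\gamma\gamma^2(e_k-2\gamma\omega_k)_+^2\le88d\iota^3.$$
If $e_k\ge4\omega_k$, some $\gamma\in\Gamma$ satisfies $4\gamma\omega_k\le e_k<8\gamma\omega_k$, because $e_k/\omega_k\le\sqrt K$. The corresponding term is at least $e_k^4/(256\omega_k^2)$. If $e_k<4\omega_k$, then $e_k^4/\omega_k^2\le256\omega_k^2$, and Lemma B.1 bounds the sum of these terms. ∎

### C.2 A One-Episode Inequality

Divide all values and gaps by $H$, so that gaps are at most one. Fix an episode, and write $Q^\star(a)$, $V^\star$ and $\Delta(a)$ for the normalized quantities at $s_1^k$. Define
$$e(a)=|f_k(\phi_a)-\phi_a^\top w^\star|,\qquad\mathcal L(a)=\omega(a)^2+\frac{e(a)^4}{\omega(a)^2},\qquad u_0=8\beta^3\kappa^{-3/2}.$$

**Lemma C.1.** *If $\|\hat w_k-w^\star\|_{\Sigma_k}\le\beta$, then*
$$\sum_ap(a)\Delta(a)^{4/3}\le C\Big(\kappa\sum_ap(a)\mathcal L(a)+A\kappa^{-2}\Big),\tag{8}$$
*and every action with $p(a)>0$ satisfies*
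$$\Delta(a)\le u_0+2\beta\omega(a).\tag{9}$$

*Proof.* Each interval contains $Q^\star(a)$, so $|F(a)-Q^\star(a)|\le\min\{e(a),2\beta\omega(a)\}$. With $u=(V^\star-U(\hat a))_+$,
$$\Delta(a)\le u+g(a)+b(a)+e(a).$$
We bound the $4/3$ power of each term. By construction, $\sum_ap(a)g(a)^{4/3}\le A\kappa^{-2}$ and $b(a)^{4/3}\le\kappa\mathcal L(a)$. Comparing $e(a)^{2/3}$ with $1/\kappa$ gives
$$e(a)^{4/3}\le\kappa e(a)^2+\kappa^{-2}\le\kappa\mathcal L(a)+\kappa^{-2}.$$

Suppose that $u>0$, and evaluate $p,g,b,e,\omega,\mathcal L$ at an optimal action $a^\star$. We have $\hat Q(a^\star)\ge V^\star>U(\hat a)\ge U(a^\star)$. Hence $U(a^\star)=F(a^\star)+b$ and $1/p\le\max\{A,\kappa^2g^{4/3}\}$. Moreover,
$$u+g+b=V^\star-F(a^\star)\le\min\{e,2\beta\omega\}.\tag{10}$$
It follows that
$$\kappa\mathcal L\ge\frac{\kappa^2e^4}{b^{4/3}}\ge\kappa^2e^{8/3}\ge u^{4/3}\max\{\kappa^2u^{4/3},\kappa^2g^{4/3}\}.$$
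If $u^{4/3}>A\kappa^{-2}$, the last maximum is at least $1/p$. In all cases, therefore, $u^{4/3}\le\kappa p\mathcal L+A\kappa^{-2}$. This proves (8).

When $u>0$, (10) also gives $b\le2\beta\omega$, that is, $\omega\le4\beta^2\kappa^{-3/2}$. Hence $u\le2\beta\omega\le u_0$. Any action with $p(a)>0$ has $\hat Q(a)\ge U(\hat a)$, so $\Delta(a)\le u+\hat Q(a)-Q^\star(a)$. This proves (9). ∎

### C.3 Completion of the Proof

Failure of the confidence event contributes at most one to each expectation below. Let $\Delta_k$ be the normalized gap incurred in episode $k$. Sum (8) over episodes and apply Lemmas 3.1 and B.1. Since $AK\kappa^{-2}=\kappa d$,
$$\mathbb E\sum_k\Delta_k^{4/3}\le C\kappa d\iota^3=C(Ad^2K)^{1/3}\iota^3.$$
This is (3). Hölder's inequality gives $\mathbb E\sum_k\Delta_k\le CA^{1/4}\sqrt{dK}\,\iota^{9/4}$.

Put $\Delta'=\Delta/H$. Every positive $\Delta_k$ is at least $\Delta'$, so
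$$\mathbb E\sum_k\Delta_k\le C\kappa d\iota^3(\Delta')^{-1/3}.\tag{11}$$
If $\Delta'<2u_0$, then $\kappa\le C\beta^2(\Delta')^{-2/3}$, and (11) is at most $Cd^2\iota^4/\Delta'$. If $\Delta'\ge2u_0$, then (9) gives $\Delta_k\le4\beta\omega_k(x_k)$. In that case
$$\sum_k\Delta_k\le\frac{16\beta^2}{\Delta'}\sum_k\omega_k(x_k)^2\le\frac{Cd^2\iota^2}{\Delta'}.$$
Multiplying the three bounds by $H$ proves the theorem. ∎

## D A Hard-Instance Family

Fix $\alpha=1/100$, a constant $\rho\in(0,1/2)$ with $\mathrm h(\rho)\le\alpha/10$, and
$$c_0=\alpha/160,\qquad c_1=\alpha^4c_0/64,\qquad\epsilon=\frac{2\Delta}{\rho(H-1)}.$$
Then $\epsilon=\Theta(\Delta/H)$. The condition $\Delta\le cH$ makes $\epsilon$ smaller than any required universal constant. The block dimension $m$ will always exceed a large universal constant $m_0$. Let $\mathcal C$ be the code of Lemma B.3, and put
$$\mu_v(x)=\epsilon\langle x,v\rangle/m,\qquad n=\lfloor c_0m^2/\epsilon^2\rfloor.$$

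### D.1 Construction

Let $Bm\le d-4$. Split the coordinates into $e_0,e_{\rm safe},e_+,e_-$ and $B$ blocks of length $m$, leaving any others unused.

An *option* is a unit vector $\xi$ of one of two kinds. The *safe option* is $e_{\rm safe}$. For $x\in\mathcal C$, the *probe* $(i,x)$ is $x/\sqrt m$ placed in block $i$. A *menu* is a tuple $(\xi_1,\dots,\xi_A)$ of options with $\xi_1$ safe.

The states are all menus and two further states $s^+,s^-$. The reward is one at $s^+$ and zero elsewhere. The features are
$$\phi((\xi_1,\dots,\xi_A),a)=(e_0+\xi_a)/\sqrt2,\qquad\phi(s^\pm,a)=e_\pm.$$
For $(v_1,\dots,v_B)\in\mathcal C^B$, let $\vartheta$ equal $\epsilon(1-\rho)$ in the safe coordinate and $\epsilon v_i/\sqrt m$ in block $i$. Define
$$\theta_h=\frac{\delta_{s^+}+\delta_{s^-}}{\sqrt2}\,e_0+\mathbb I[h=1]\frac{\delta_{s^+}-\delta_{s^-}}{\sqrt2}\,\vartheta+\delta_{s^+}e_++\delta_{s^-}e_-.$$
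All features have norm one, and $\|\theta_h(S)\|_2^2\le4+(B+1)\epsilon^2/2\le d$.

The states $s^\pm$ are absorbing. At step 1, option $\xi$ leads to $s^y$ for a random sign $y$ with mean $\xi^\top\vartheta$. This mean is $\mu_{v_i}(x)$ for the probe $(i,x)$, and no other observation depends on the hidden codewords.

The value of option $\xi$ at step 1 is $(H-1)(1+\xi^\top\vartheta)/2$. A *correct* probe, with $x=v_i$, thus exceeds the safe option by exactly $\Delta$. Every *wrong* probe falls short of the safe option by at least $\Delta$. At later steps all actions are equivalent. Hence $\Delta_{\min}=\Delta$ over the whole state space.

### D.2 Finding the Codeword Is Expensive

**Lemma D.1.** *Let $v$ be uniform on $\mathcal C$. A randomized procedure makes at most $n$ adaptive queries $x\in\mathcal C$, each answered by a fresh sign with mean $\mu_v(x)$. It then outputs at most $m^3$ codewords. The output contains $v$ with probability at most $\alpha$.*

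*Proof.* We may assume that the procedure is deterministic and makes exactly $n$ queries. Put $\xi_t=x_t/\sqrt m$, $w=\epsilon v/\sqrt m$ and $\eta=16\epsilon^2/(3m)$. Starting from $w_1=0$, let $w_{t+1}$ be the projection of
$$w_t+\eta(y_t-\xi_t^\top w_t)\xi_t$$
onto the ball of radius $1/2$, which contains $w$.

Let $X=\sum_t\mathbb E(\xi_t^\top(w-w_t))^2$, and let $u$ be a unit vector parallel to $w_{n+1}$. Expanding the squared distance to $w$ and telescoping gives
$$2\eta X\le\mathbb E\big[\|w\|_2^2-\|w_{n+1}-w\|_2^2\big]+\tfrac94\eta^2n\le\frac{\epsilon^2}{m}\,\mathbb E(u^\top v)^2+\tfrac94\eta^2n.$$
Let $I=I(v;y_1,\dots,y_n)$. Mutual information is at most the average relative entropy to any fixed reference law. Take the reference under which $y_t$ has conditional mean $\xi_t^\top w_t$. By Lemma B.2,
$$I\le\tfrac43X\le\tfrac18\mathbb E(u^\top v)^2+8c_0m.$$

If $v'$ is uniform on the whole cube and independent of $u$, then $\mathbb E\exp((u^\top v')^2/4)\le\sqrt2$. The relative entropy between the laws of $(v,y_{1:n})$ and $(v',y_{1:n})$ is at most $I+\mathrm h(\rho)m$. Lemma B.4 therefore gives
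$$\mathbb E(u^\top v)^2\le4(I+\mathrm h(\rho)m+1).$$
Substituting and solving for $I$ yields $I\le\mathrm h(\rho)m+1+16c_0m\le\alpha m/5+1$. For $m\ge m_0$ we have $\log(|\mathcal C|/m^3)\ge m/2$, and Fano's inequality finishes the proof. ∎

## E Proof of Theorem 3.3

Take $A=2$, $B=1$ and $m=d-4$. Set
$$\ell=\lfloor\alpha^2/(4\epsilon^2)\rfloor,\qquad N=\lceil n/(\alpha\ell)\rceil=\Theta(m^2),\qquad M=\lfloor K/N\rfloor.$$
A *data set* $D$ records the numbers of positive and negative outcomes of each probe. Let $L_D(v)$ be the likelihood of an outcome sequence with these counts, and let $\bar L_D$ be its average over $v\in\mathcal C$. Let $\mathcal D$ contain the data sets with at most $n$ observations and at most $N$ distinct probes. Then $|\mathcal D|\le(2^m(n+1)^2)^N$.

### E.1 A Prior That Always Has a Plausible Codeword

**Lemma E.1.** *There is a distribution $\zeta$ on $\mathcal C$ such that, for every $D\in\mathcal D$,*
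$$\max_{x\in\mathcal C}\zeta(x)L_D(x)\ge\delta\bar L_D,\qquad\delta^{-1}:=2(1+m)(3+\log|\mathcal D|).$$

*Proof.* Put $\lambda=3+\log|\mathcal D|$ and $\nu_D(x)=L_D(x)/(|\mathcal C|\bar L_D)$, a probability distribution. Let $Z_x=\min\{1/U_x,|\mathcal C|\}$, where the $U_x$ are independent and uniform on $[0,1]$.

If $\lambda\nu_D(x)\ge1/|\mathcal C|$, then
$$\Pr[Z_x\nu_D(x)<1/\lambda]=(1-\lambda\nu_D(x))_+\le e^{-\lambda\nu_D(x)}.$$
Such $x$ have total $\nu_D$-mass at least $1-1/\lambda$. Hence $\max_xZ_x\nu_D(x)<1/\lambda$ has probability at most $e^{1-\lambda}=e^{-2}/|\mathcal D|$.

Also $\mathbb EZ_x=1+\log|\mathcal C|\le1+m$, so $\sum_xZ_x\le2(1+m)|\mathcal C|$ with probability at least $1/2$. Some realization therefore satisfies this bound together with $\max_xZ_x\nu_D(x)\ge1/\lambda$ for all $D\in\mathcal D$. Take $\zeta(x)=Z_x/\sum_{x'}Z_{x'}$. ∎

### E.2 The Rule and Its Regret

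The public rule has $N$ phases of $M$ episodes. At the start of phase $j$, it takes the lexicographically first $x_j$ maximizing $\zeta(x)L_D(x)$ for the current data $D$. Every episode of the phase starts at the menu consisting of the safe option and $x_j$. Leftover episodes start at $s^-$.

We bound the average regret when $v$ is drawn from the equal mixture of $\zeta$ and the uniform distribution. It thus suffices to consider deterministic algorithms. Let $P_v$ be the law of the interaction, and let $P_\zeta$ and $\bar P$ be its averages under the two priors. Let $n_j$ be the number of probes played in phase $j$, and let $E=\{\sum_jn_j>n\}$.

**Case 1: $\bar P(E)\ge2\alpha$.** Simulate the interaction until it ends or an $(n+1)$-st probe is requested, and output the codewords offered so far. By Lemma D.1, they include $v$ with probability at most $\alpha$. With $\bar P$-probability at least $\alpha$, the learner therefore plays $n$ wrong probes. Its expected regret under $\bar P$ is at least $\alpha n\Delta$.

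**Case 2: $\bar P(E)<2\alpha$.** Let $G_j=\{\sum_{i<j}n_i\le n\}$. On $E^c$, at most $n/\ell\le\alpha N$ phases have $n_j\ge\ell$. Hence
$$\sum_j\bar P(G_j,\ n_j<\ell)\ge(1-3\alpha)N.$$
Fix a history $\mathsf h\in G_j$ at the start of phase $j$. It determines $x_j$ and a data set $D\in\mathcal D$. The probability $P_v(\mathsf h)$ equals $L_D(v)$ times a factor that does not depend on $v$. Lemma E.1 gives
$$\zeta(x_j)P_{x_j}(\mathsf h)\ge\delta\bar P(\mathsf h).$$
Given $\mathsf h$, the event $\{n_j<\ell\}$ depends on $v$ only through the first $\ell$ outcomes of the probe. By Lemma B.2 and Pinsker's inequality, the laws of these outcomes under any two codewords are within total variation $\sqrt{8\ell\epsilon^2/3}\le\alpha$. Thus
$$P_{x_j}(n_j<\ell\mid\mathsf h)\ge\bar P(n_j<\ell\mid\mathsf h)-\alpha.$$
Summing over $\mathsf h$ and $j$,
$$\sum_jP_\zeta(v=x_j,\ n_j<\ell)\ge\delta(1-4\alpha)N\ge\delta N/2.$$
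Each such phase costs at least $(M-\ell)\Delta$.

We have $n/\delta=O(d^5(d+\log(1/\epsilon))/\epsilon^2)$ and $N\ell=O(n)$. The assumption on $K$ therefore ensures $K\ge4n/\delta$ and $N(M-\ell)\ge K/2$. The expected regret under $P_\zeta$ is at least $\delta K\Delta/4\ge n\Delta$.

In both cases the average regret is $\Omega(n\Delta)=\Omega(d^2H^2/\Delta)$. ∎

## F Proof of Theorem 3.4

### F.1 The Game for One Block

The block offers up to $q$ probes at a time, where $1\le q\le m$. Redefine
$$\ell=\lfloor c_1q/\epsilon^2\rfloor,\qquad N=\lfloor\alpha n/(2\ell)\rfloor,\qquad n'=\alpha N\ell.$$
For small $\epsilon$ and $m\ge m_0$,
$$\frac{8m^2}{\alpha^3q}\le N\le\frac{Cm^2}{q},\qquad Nq\le m^3,\qquad\frac{\alpha^2n}4\le n'\le\frac n2,\qquad\ell\le\frac n2.\tag{12}$$
The hidden codeword $v$ is uniform on $\mathcal C$. At any time, let $\nu$ be the distribution on $\mathcal C$ proportional to the likelihood of all signs observed in this block. Let $\bar\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $\mu_{v'}(x)$ under $v'\sim\nu$.

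The *null process* $P_0$ has $N$ phases, each with three parts.

1. **Free samples.** Repeatedly toss a coin that shows heads with probability $\ell/(\ell+1)$, stopping at the first tail. On each head, draw $x\sim\nu$, generate a sign with mean $\mu_v(x)$, and update $\nu$. The adversary does this itself, without using episodes.
2. **The list.** Draw $x^1,\dots,x^q$ independently from $\nu$, and put
$$\chi(a)=\sigma^2(x^a)+\frac1q\sum_{a'=1}^q\big(\mu_{x^{a'}}(x^a)-\bar\mu(x^a)\big)^2.$$
3. **The episodes.** For $n$ episodes, offer the probes $x^a$ with $\chi(a)\le\alpha^2/\ell$.

The *planted process* $P_j$ is the same, except that in phase $j$ a uniformly chosen entry of the list is replaced by $v$ before $\chi$ is computed. An unplanted phase whose list contains $v$ is a *hit*. We may reveal the free samples and the lists to the learner. Let $n_j$ count the probes of this block played in phase $j$.

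**Lemma F.1.** *For every randomized learner, at least one of the following holds.*

*(a) With $P_0$-probability at least $\alpha$, more than $n'$ probes are played before any hit.*

*(b) Averaged over $j\in[N]$, the $P_j$-probability is at least $3/4$ that there is no hit before phase $j$, that $v$ is offered in phase $j$, and that $n_j<\ell$.*

*Proof.* Under $P_0$, queries and lists depend on $v$ only through observed signs. Hence $\nu$ is the true posterior. Suppose that (a) fails, and let $E=\{\sum_jn_j>n'\}$.

**Hits and long tests are rare.** The expected number of free samples is $N\ell\le\alpha n/2$, so it exceeds $n/2$ with probability at most $\alpha$. Simulate $P_0$, stopping before the free samples exceed $n/2$ or the played probes exceed $n'$, and output all list entries so far. Lemma D.1 applies by (12).

Outside an event of probability $2\alpha$, it follows that no phase starting with at most $n'$ played probes is a hit. Since (a) fails, $P_0(E)<3\alpha$. On $E^c$, at most $\alpha N$ phases have $n_j\ge\ell$. Therefore
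$$P_0(\text{some hit})\le5\alpha,\qquad\frac1N\sum_jP_0(n_j\ge\ell)\le4\alpha.\tag{13}$$

**Most entries are offered.** Put $\bar\sigma^2=\mathbb E_{x\sim\nu}\sigma^2(x)$. By Lemma B.2, a free sample lowers the posterior entropy by at least $\bar\sigma^2/2$ in expectation. Other observations do not raise it in expectation. The initial entropy is at most $m$, so the expected sum of $\bar\sigma^2$ over all free samples is at most $2m$.

Each coin toss produces a free sample or a list, with odds $\ell:1$ independent of the past. If $\bar\sigma_j^2$ is the value when list $j$ is drawn, then $\sum_j\mathbb E\bar\sigma_j^2\le2m/\ell$.

In phase $j$, separating the term $a'=a$ gives $\mathbb E\chi(a)\le2\mathbb E\bar\sigma_j^2+4\epsilon^2/q$. By Markov's inequality and (12), the probability that a given entry is withheld, averaged over $j$, is at most
$$\frac4{\alpha^2}\Big(\frac mN+c_1\Big)\le\alpha.\tag{14}$$

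**Planting is hard to notice.** Given the past, $v$ has law $\nu$. The past and the list in phase $j$ therefore have the same joint law under $P_j$ and $P_0$. Given both, $v$ has law $\nu$ under $P_0$, and is a uniformly chosen list entry under $P_j$.

Condition on the past and the list, and stop the phase at the $\ell$-th probe. Let $R_v$ be the law of this stopped phase under codeword $v$. Let $R$ be its law when each probe $x$ returns signs with mean $\bar\mu(x)$. Let $\tau_a$ be the expected number of plays of entry $a$ under $R$. Then $\sum_a\tau_a\le\ell$, and $\tau_a=0$ for withheld entries. By the chain rule and Lemma B.2,
$$\operatorname{KL}(R\|R_v)\le\tfrac43\sum_a\tau_a\big(\mu_v(x^a)-\bar\mu(x^a)\big)^2.$$
Under either conditional law of $v$, the average of the right side is at most $\frac43\sum_a\tau_a\chi(a)\le\frac43\alpha^2$. By convexity and Pinsker's inequality, both mixtures are within total variation $\alpha$ of $R$. Hence
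$$P_j(n_j\ge\ell)\le P_0(n_j\ge\ell)+2\alpha.\tag{15}$$

By (13)–(15), the three requirements in (b) fail with average probabilities at most $5\alpha$, $\alpha$ and $6\alpha$. Their sum is below $1/4$. ∎

### F.2 Combining the Blocks

Suppose that $\max\{m_0,\sqrt A\}\le m\le d-4$. Set
$$B=\Big\lfloor\frac{d-4}m\Big\rfloor,\qquad q=\min\{A-1,m\},\qquad G=\min\Big\{\Big\lfloor\frac{A-1}q\Big\rfloor,B\Big\}.$$
Then $Bm\ge d/4$. Since $A\le d$, we have $A/4\le Gq\le A-1$. Since $A\le m^2$, (12) gives $G\le N/2$.

Form $\lfloor B/G\rfloor$ groups of $G$ blocks, and run the groups one after another. The blocks of a group run their phases simultaneously and share the menu. Unused slots hold the safe option.

Each block has an independent uniform codeword and an independent index $J$, uniform on $[2N]$. It follows $P_J$ if $J\le N$, and $P_0$ otherwise. It stops offering probes after its planted phase, or just before its first hit. In particular, it offers a correct probe only in its planted phase. The number of episodes used is at most
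$$\frac BG\,Nn\le C_1\frac{dm^3}{A\epsilon^2}\tag{16}$$
for a universal constant $C_1$. Any remaining episodes start at $s^-$.

Apply Lemma F.1 to one block, treating the simulation of all other blocks as part of the learner. The events in (a) and (b) concern only times before the block stops.

- **In case (a),** with probability at least $\alpha/2$, the learner plays more than $n'$ wrong probes of this block. Charge those episodes to the block.
- **In case (b),** another block of the group has the same $J$ with probability at most $G/(2N)\le1/4$. With probability at least $\frac12(\frac34-\frac14)$, this block is then the only one offering a correct probe in phase $J$, and the learner misses it in at least $n-\ell$ episodes. Charge those episodes to the block.

Every charged episode has gap at least $\Delta$, and no episode is charged more than twice. At least $B/2$ blocks are used. By (2) and (12), the average regret over the hidden codewords is at least
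$$c\,Bn\Delta\ge c\,\frac{dm\Delta}{\epsilon^2}.\tag{17}$$
Some fixed choice of codewords attains this bound.

### F.3 Completion of the Proof

First suppose that $K\epsilon^2\ge C_2d\sqrt A$ for a large universal constant $C_2$. Choose
$$m=\min\Big\{d-4,\ \Big\lfloor\Big(\frac{AK\epsilon^2}{C_1d}\Big)^{1/3}\Big\rfloor\Big\}.$$
Then $m\ge\max\{m_0,\sqrt A\}$, and (16) is at most $K$. Since $\epsilon=\Theta(\Delta/H)$, (17) gives
$$\mathfrak R\ge c\min\big\{d^2H^2/\Delta,\ (Ad^2H^4K/\Delta)^{1/3}\big\}.$$

Otherwise, use the construction with the larger gap $\bar\Delta=\Theta(HA^{1/4}\sqrt{d/K})$ for which $K\epsilon^2=C_2d\sqrt A$. The assumption $K\ge Cd\sqrt A$ ensures $\bar\Delta\le cH$, and these instances still have minimum gap at least $\Delta$. Because $m\ge\sqrt A$, (17) is at least $c\bar\Delta K\ge cHA^{1/4}\sqrt{dK}$. This proves Theorem 3.4. ∎

### F.4 Proof of Corollary 3.6

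Take $m=d-4$, $q=1$ and $\epsilon=4\Delta/(\rho H)$. The states are $s^\pm$ and pairs $(\text{menu},t)$ with $0\le t<H$, where a menu has two options. Rewards are as before.

Let $P^0$ be the known kernel that decreases $t$ by one when $t>0$, moves to $s^+$ or $s^-$ with equal probability when $t=0$, and keeps $s^\pm$ absorbing. Define
$$\psi(s'\mid s,a)=\frac1{\sqrt2}\Big(P^0(s'\mid s,a)\,e_0+\mathbb I[t=0]\big(\mathbb I[s'=s^+]-\mathbb I[s'=s^-]\big)\xi_a\Big),$$
where the second term is absent for $s=s^\pm$. For $h\le H/2$, let
$$\vartheta_h=\sqrt2\Big(e_0+\frac{\epsilon(1-\rho)}2e_{\rm safe}+\frac{\epsilon v_h}{2\sqrt m}\Big),\qquad v_h\in\mathcal C,$$
and let $\vartheta_h=\sqrt2e_0$ for larger $h$. Both normalization conditions hold.

Positive gaps occur only when $t=0$ and $h\le H/2$. There they are at least $(H-h)\epsilon\rho/2\ge\Delta$. Starting from $(\text{menu},h-1)$ presents that menu at step $h$, and reveals information only about $v_h$.

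Each step $h\le H/2$ is therefore an independent block. Run these blocks one after another as in Appendix F.2, with $G=1$. This takes $O(HNn)=O(d^4H^3/\Delta^2)$ episodes and forces expected regret $\Omega(Hn\Delta)=\Omega(d^2H^3/\Delta)$. ∎
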